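# SeedMerge: The Latency Price of Aggregating Flooded Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

SeedFlood brings $n$ clients to exact consensus in $D$ rounds, where $D$ is the network diameter, by sending up to $n$ seed–scalar messages over each link. The clients use these messages only through a table of $q$ sums, which a spanning tree delivers with $q$ scalars per link in $2D$ rounds. We study exact aggregation on static networks between these two deadlines. For arbitrarily large fixed $D$, we construct networks on which any protocol that finishes within $\frac32D-1$ rounds sends $\Omega(n/\log^2 n)$ scalars' worth of bits over some link. This holds even for nonlinear, randomized protocols and even for $q=1$. We then present SeedMerge, which uses knowledge of the topology to deliver the same table with $O(\sqrt{nq})$ scalars per link. For $q\le n^{1-\varepsilon}$, it takes $\lceil\gamma D\rceil$ rounds on every network, for a constant $\gamma=\gamma(\varepsilon)<5/3$. Finally, in the same regime we construct networks on which linear protocols need $\sqrt{nq}\cdot n^{-o(1)}$ scalars on some link to finish within $\frac53D-2$ rounds. The geometric mean of the flooding and tree costs is thus the worst-case optimum for linear protocols, up to $n^{o(1)}$, over an interval of deadlines.

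## 1 Introduction

SeedFlood, due to Kim, Lee and Lee [1], removes the model dimension from the size of a message in decentralized fine-tuning. Each client describes a zeroth-order update by a seed and a scalar, and every message is relayed to every client. A shared subspace then lets each receiver collapse the $n$ messages into a table with $q$ entries before updating its model.

This collapse saves computation but no communication, because it happens after delivery. When $n\gg q$, one would like to add up messages inside the network. A spanning tree does so, but can double the latency. The authors of [1] name tree-based routing and batching as routes to further scalability. How much traffic can such methods save at a given latency, if the update must remain exact?

The obstacle is double counting. A client that receives a message twice can discard one copy. A client that receives two overlapping sums generally cannot remove the overlap. We show that this obstacle rules out almost all savings until the latency grows by one half, and we determine the savings over a range of longer deadlines.

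Our contributions are as follows. The *load* of a protocol is its largest traffic over a link in one training step.

- **Optimality of flooding.** Below $3D/2$ rounds, no exact protocol improves on the worst-case load of flooding by more than a factor $O(D\log^2n)$ (Theorem 1). For $q\le n^{1/2-\varepsilon}$, the constant $3/2$ is sharp.
- **SeedMerge.** On any known static network, a protocol with latency $\lceil\gamma_kD\rceil$ reproduces the SeedFlood update with load $O_k(\sqrt{nq}+qn^{1/(k+1)})$ (Theorem 2). Here
$$\gamma_k=2-\frac1{3-2^{1-k}}=\frac32,\ \frac85,\ \frac{18}{11},\ \ldots\ \nearrow\ \frac53 .$$
- **A matching lower bound.** Below $5D/3$ rounds, exact linear protocols need worst-case load $\sqrt{nq}\cdot n^{-o(1)}$, for fixed $D$ and $q\le n^{1-\varepsilon}$ (Theorem 3).

| Rounds $T$ | Load achievable on every network | Load needed on some network |
|---|---|---|
| $D\le T\le\frac32D-1$ | $n$ (flooding) | $\Omega(n/\log^2n)$, any protocol |
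| $\lceil\frac32D\rceil\le T\le\frac53D-2$ | $O(q\sqrt n)$ | $\sqrt{nq}\,n^{-o(1)}$, linear protocols |
| $\lceil\gamma_kD\rceil\le T\le\frac53D-2$ | $O(\sqrt{nq})$ | $\sqrt{nq}\,n^{-o(1)}$, linear protocols |
| $T=2D$ | $q$ (spanning tree) | |

*Table 1: Exact aggregation for fixed $D$ and $k$, with $q\le n^{1-2/(k+1)}$. The first lower bound uses $D=4\ell+1$ and the others use $D=6\ell+2$, for any $\ell\ge1$.*

## 2 Background

### 2.1 Seed flooding

The clients are the $n\ge2$ vertices of a connected, undirected, static graph $\mathcal G$ of diameter $D$. We write $\operatorname{dist}$ for graph distance and $B(v,\rho)$ for the ball of radius $\rho$ around $v$.

We use the single-matrix setting analyzed in [1]. The clients share bases $U$ and $V$ of rank $r$, which define $q=r^2$ perturbation directions. In each step, client $i$ draws a uniform index $c_i\in[q]$ and computes a finite difference $\alpha_i$. The update depends only on the *table*

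$$A=\sum_{i=1}^n\alpha_ie_{c_i}\in\mathbb R^q .$$

Any protocol that delivers $A$ to all clients produces the same iterates as exact flooding, and so inherits the convergence theorem of [1]. The minibatch-noise term of that theorem decreases as $1/n$ for every $q$, which motivates the regime $n\gg q$.

### 2.2 Exact aggregation under a deadline

The closest earlier work concerns finite-time consensus. Georgopoulos [2] conjectured that $D$ linear iterations on scalar states always suffice for exact averaging. Hendrickx, Jungers, Olshevsky and Vankeerberghen [3] refuted this with a ten-vertex graph of diameter two that needs three iterations. That example does not determine how message size must grow with $n$. Tyurin [4] and Zhou and Sun [5] bound the throughput of aggregation through cuts and tree packings. Our lower bounds come from the deadline, since load $q$ suffices without one. On a central server, FedKSeed [6] already accumulates scalars into a finite table.

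Our tools have two origins. The first is diameter approximation. Separating large balls from small ones goes back to Aingworth et al. [7], and a hierarchy of doubling radii appears in Cairo, Grossi and Rizzi [8]. Our first hard network adapts the bit gadget of Abboud, Censor-Hillel and Khoury [9]. The second draws on the pair-indexed graphs of Backurs et al. [10] and Li [11].

The second origin is secret sharing. The argument for Theorem 1 is related to Csirmaz's bound [12]. Theorem 3 develops a two-sided form of Razborov's rank method [13], which Gál [14] connected to monotone span programs.

## 3 Method

SeedMerge has three components. All routes are computed once from $\mathcal G$ and do not depend on the indices or scalars. Fix an integer $k\ge1$ and set

$$s=\Big\lfloor\frac{D}{3-2^{1-k}}\Big\rfloor,\qquad R=D-s,\qquad K=\sqrt{nq}.$$

A *convergecast* over $B(v,\rho)$ adds tables along a shortest-path tree rooted at $v$. A vertex at depth $x\ge1$ sends its accumulated table to its parent in round $\rho-x+1$. This takes $\rho$ rounds and sends one table over each tree edge.

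### 3.1 Merging inside dense balls

While some ball $B(v,R)$ contains at least $K$ unassigned clients, declare $v$ a *hub* and assign those clients to it. In each training step, a hub collects the table of its clients by a convergecast in $R$ rounds. It then broadcasts that table along a shortest-path tree in $D$ rounds.

### 3.2 Flooding with a hop limit

Call the remaining clients *light*. Every ball of radius $R$ contains fewer than $K$ of them. They flood their individual messages as in SeedFlood, but for only $R$ rounds. This runs in parallel with the first component.

### 3.3 Collecting at targets with little overlap

After the flood, every ball $B(z,s)$ jointly holds all light messages, because $R+s=D$. A convergecast could therefore give any client $z$ the table of the light clients. Doing this for every $z$ would overload the links where many such balls overlap. We do it only for a set of *targets* supplied by the following lemma.

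**Lemma 1 (Covering with little overlap).** *For every connected graph on $n\ge2$ vertices and all integers $s\ge0$ and $k\ge1$, there is a vertex set $Z$ such that*

1. *every vertex is within distance $2s-\lfloor s/2^{k-1}\rfloor$ of $Z$;*
2. *every ball of radius $s$ contains at most $2(k+1)(n^{1/(k+1)}+\ln n)$ vertices of $Z$.*

For each target $z\in Z$ and light client $i$, designate one vertex of $B(z,s)\cap B(i,R)$. In rounds $R+1,\dots,D$, each target runs a convergecast over $B(z,s)$, to which only the designated vertex contributes the message of $i$.

All targets now hold the same table. They spread it in $R$ further rounds, each other vertex receiving it from one neighbor closer to $Z$. Every client outputs the sum of this table and the hub tables.

## 4 Theoretical Analysis

This section states the three bounds. Their proofs are in Appendices A, B and C.

**Setup.** Communication proceeds in $T$ synchronous rounds. In each round, a client may send a different message to each neighbor, computed from its own scalar and what it has received earlier. In the lower bounds, all clients know the graph and all the indices in advance. We consider two classes of protocols.

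- In a *linear protocol*, messages and outputs are lists of real linear combinations of values that the client holds. Its *load* is the largest number of scalars sent over one link in one direction during the $T$ rounds. It is *exact* if every client outputs $A$ for all real scalars.
- In a *bit protocol*, the scalars lie in $\{0,\dots,2^p-1\}$ for some $p\ge1$, and the computations are arbitrary. Clients may use shared and private randomness. Each message belongs to a prefix-free code fixed in advance, possibly containing only the empty word. The *bit load* is the worst-case number of bits sent over one link in one direction.

Flooding, tree aggregation and SeedMerge are linear protocols. In an implementation, each flooded scalar also carries its origin and index.

**Theorem 1 (Flooding is nearly optimal below $3D/2$).** *Let $\ell\ge1$ and $n\ge48\ell$ be integers. There is a graph with $n$ clients and diameter $D=4\ell+1$ on which the following hold for every $q\ge1$, every choice of indices, and every $T\le\frac32D-1$.*

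*(a) Suppose that in a bit protocol, on every input, each client outputs $A$ with probability at least $9/10$. Then the bit load is at least $pn/(90\ell\log_2^2n)$.*

*(b) Every exact linear protocol has load at least $n/(36\ell\log_2^2n)$.*

The theorem applies even when all clients use the same direction and need only one sum. In the hard network, each of many clients can hear from one particular source in time only over a private path. A few shared links must supply the sum of all the other sources. Together, these leave-one-out sums reveal every input.

**Theorem 2 (Guarantee for SeedMerge).** *On every connected graph, for every $k\ge1$ and every choice of indices, SeedMerge is exact, takes $\lceil\gamma_kD\rceil$ rounds, and has load at most*

$$3\sqrt{nq}+q+2(k+1)\,q\,\big(n^{1/(k+1)}+\ln n\big).$$

Taking $k=1$ gives load $O(q\sqrt n)$ in $\lceil3D/2\rceil$ rounds. For fixed $D=4\ell+1$ and $q\le n^{1/2-\varepsilon}$, the worst-case load therefore falls by a polynomial factor between the deadlines $6\ell$ and $6\ell+2$.

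**Theorem 3 (The geometric mean is necessary below $5D/3$).** *There is an absolute constant $C$ with the following property. Let $\ell,q\ge1$ and $n\ge2$ be integers with $n\ge C\ell^2q\ln n$. There is a graph with $n$ clients and diameter $D=6\ell+2$ such that, with probability at least $1-1/n$ over independent uniform indices, every exact linear protocol with $T\le\frac53D-2$ has load at least*

$$\frac{\sqrt{nq}}{\ell\,2^{C\sqrt{\ln n}}}.$$

The hard network has roughly $\sqrt{n/q}$ regions, each attached to the rest by few links. The deadline leaves time to rearrange partial sums in the sending region or in the receiving region, but not in both. A rank argument then charges $q$ dimensions to each ordered pair of regions.

**Corollary 4.** *Fix $k\ge1$, $D=6\ell+2$, and $T$ with $\lceil\gamma_kD\rceil\le T\le\frac53D-2$. Such a $T$ exists for all sufficiently large $\ell$. For $q\le n^{1-2/(k+1)}$ and $n\to\infty$, the optimal load of exact linear protocols, in the worst case over graphs of diameter $D$ and indices, lies between*

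$$\sqrt{nq}\;2^{-O(\sqrt{\log n})}\qquad\text{and}\qquad O(\sqrt{nq}).$$

Indeed, the condition on $q$ gives $qn^{1/(k+1)}\le\sqrt{nq}$, and it implies the hypothesis of Theorem 3 for large $n$.

## 5 Limitation

**The remaining deadlines.** We do not determine the whole trade-off. For polynomially large $q$, a gap remains between $3D/2$ and the deadline $\gamma_kD$ of Corollary 4. Deadlines between $5D/3$ and $2D$ are not settled here.

**Scope of the lower bounds.** Both concern exact aggregation on specially constructed networks, and both weaken by a factor of order $D$. They do not cover approximate aggregation. Theorem 3 does not cover nonlinear bit protocols.

**Scope of SeedMerge.** Its savings require $q\ll n$, whereas the main experiments in [1] have $n\le128$ and $q\ge1024$. It also needs a known, static topology. With $l$ matrix layers, Theorem 2 holds with table size $lq$ in place of $q$. Parameters perturbed outside the shared subspace are not covered.

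## 6 Conclusion

At the latency of flooding, the worst-case link cost of SeedFlood is optimal for exact aggregation up to logarithmic factors on networks of bounded diameter, however small its subspace is. This remains true until the latency grows by one half. For $q\le n^{1-\varepsilon}$, a further increase that stays below $5D/3$ reduces the load to $O(\sqrt{nq})$. In that range, no exact linear protocol does polynomially better in the worst case.

## Appendix A: Optimality of Flooding

In both lower-bound constructions, to *join* two vertices means to connect them by a path of length $\ell$ with new interior vertices. Every vertex is a client.

### A.1 The network

Let $h\ge2$ be the largest integer with $6\ell h2^h\le n$, and put $N=2^h$. Maximality gives $n<18\ell hN$. Indices $i,j$ range over $\{0,1\}^h$.

- Create *bases* $u_i$ and $u'_i$. Join a *source* $a_i$ to $u_i$ and a *sink* $b_i$ to $u'_i$.
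- For each $\xi=(\nu,\sigma)\in[h]\times\{0,1\}$, create a single edge $v_\xi v'_\xi$, called a *bridge*. Join $u_i$ to $v_\xi$ if $i_\nu=\sigma$. Join $u'_j$ to $v'_\xi$ if $j_\nu\ne\sigma$.
- Connect $u_i$ to $u'_i$ by a *private path* of length $2\ell+1$.
- Join one new vertex to all the $u_i$, and another to all the $u'_i$.

There are at most $2Nh\ell+7N\ell+2h\le6\ell hN$ edges. The graph is connected and has a cycle, so it has at most that many vertices. Attach leaves to one base to reach exactly $n$ vertices.

Distinct bases on the same side are at distance $2\ell$. Bases $u_i$ and $u'_j$ are at distance $2\ell+1$, through a bridge if $i\ne j$ and through the private path otherwise. Every vertex is within $\ell$ of a base, and $\operatorname{dist}(a_i,b_j)=4\ell+1$. Hence $D=4\ell+1$, and the deadline means $T\le6\ell$.

**Lemma 2.** *(i) For all $j$ and $\xi$, we have $\operatorname{dist}(a_j,v_\xi)+1+\operatorname{dist}(v'_\xi,b_j)\ge6\ell+1$.*

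*(ii) For $i\ne j$, every walk of length at most $6\ell$ from $a_i$ to $b_j$ crosses some bridge from $v_\xi$ to $v'_\xi$.*

*Proof.* (i) Both distances are at least $2\ell$. Either $u_j$ is not joined to $v_\xi$, or $u'_j$ is not joined to $v'_\xi$. The corresponding path must visit a second base, so it has length at least $4\ell$.

(ii) Otherwise the walk traverses some private path from $u_g$ to $u'_g$. Since $g\ne i$ or $g\ne j$, its length is at least $\ell+(2\ell+1)+\ell+2\ell=6\ell+1$. ∎

### A.2 What the bridges must carry

Set the scalar of $a_i$ to $x_i$ and all other scalars to zero. Fix the random coins. A *slot* is a directed edge together with a round. A *route* is a possibly empty sequence of slots, in strictly increasing rounds, whose edges form a walk.

**Lemma 3.** *Let $S$ be a set of sources and $\mathcal E$ a set of slots. Suppose that every route from a source outside $S$ that reaches a client $b$ by round $t$ contains a slot of $\mathcal E$. Then everything $b$ holds after round $t$ is a function of the scalars in $S$ and the messages in $\mathcal E$.*

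*Proof.* Use induction on $t$. The empty route shows that $b$ is not a source outside $S$. Consider a message that $b$ receives from $u$ in round $t'\le t$. Either its slot is in $\mathcal E$, or the hypothesis holds for $u$ at round $t'-1$. In both cases the message has the required form. ∎

**Proof of Theorem 1.**

*Step 1: dependence.* Let $\mathcal E_j$ consist of the slots $(v_\xi\to v'_\xi,t)$ with $t+\operatorname{dist}(v'_\xi,b_j)\le T$. Let $Y_j$ denote their messages, and let $Y$ denote all messages sent over the $2h$ bridges in this direction.

By Lemma 2(i), no route from $a_j$ reaches the sender of a slot in $\mathcal E_j$ before that slot's round. Lemma 3 with $\mathcal E=\emptyset$ shows that $Y_j$ does not depend on $x_j$.

By Lemma 2(ii), every route from another source to $b_j$ within $T$ rounds meets $\mathcal E_j$. So the output of $b_j$ is a function of $(Y_j,x_j)$. When this output is correct, its entries add up to $\sum_ix_i$.

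*Step 2: linear protocols.* Setting $x_j=0$ leaves $Y_j$ unchanged, so $Y_j$ determines $\sum_{i\ne j}x_i$. These $N$ linear forms have determinant $\pm(N-1)$. The linear map $x\mapsto Y$ is therefore injective, and some bridge carries at least $N/(2h)$ scalars.

*Step 3: bit protocols.* Take the $x_i$ independent and uniform, and let $\rho$ denote all the coins. Put $y_j=\sum_{i\ne j}x_i\bmod2^p$. Since $N-1$ is odd, the $y_j$ are independent and uniform.

The variable $x_j$ is independent of $(y_j,Y_j,\rho)$. Moreover, $(Y_j,x_j,\rho)$ predicts $y_j$ with error probability at most $1/10$. Fano's inequality gives

$$H(y_j\mid Y_j,\rho)=H(y_j\mid Y_j,x_j,\rho)\le0.47+0.1p\le0.6p .$$

If the bit load is $\beta$, then $Y$ takes at most $2^{2h\beta}$ values. Thus

$$2h\beta\ge I(y;Y\mid\rho)\ge Np-\sum_jH(y_j\mid Y_j,\rho)\ge0.4Np ,$$

and $\beta\ge Np/(5h)$. Both parts now follow from $N>n/(18\ell h)$ and $h\le\log_2n$. ∎

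## Appendix B: Analysis of SeedMerge

### B.1 Choosing the targets

**Proof of Lemma 1.** Put

$$\omega=n^{1/(k+1)},\qquad\delta=\lfloor s/2^{k-1}\rfloor,\qquad x_j=s+(2^{j-1}-1)\delta .$$

*Step 1: clusters.* Let $L_{k+1}$ be the vertex set. For $j=k,\dots,1$, start from $L_{j+1}$. While some ball $B(g,x_j)$ contains at least $\omega^j$ remaining vertices, remove them as a *level-$j$ cluster* with center $g$. Call the remainder $L_j$. For every vertex $v$,

$$|B(v,x_j)\cap L_j|\le\omega^j\qquad(1\le j\le k+1),\tag{1}$$

where the last case holds because $\omega^{k+1}=n$.

*Step 2: covering.* For each level-$j$ cluster, independently choose a uniform member $b$. Its target $z$ is the vertex on a shortest path from $b$ to the center $g$ at distance $\min\{\operatorname{dist}(b,g),(2^j-1)\delta\}$ from $b$. Then

$$\operatorname{dist}(z,g)\le x_j-(2^j-1)\delta=s-2^{j-1}\delta ,$$

and the right side is nonnegative for $j\le k$. Every member of the cluster is thus within $s-2^{j-1}\delta+x_j=2s-\delta$ of $z$. Let $Z$ consist of these targets together with $L_1$. This proves property 1.

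*Step 3: overlap.* If a level-$j$ target lies in $B(v,s)$, its chosen member lies in $B(v,x_{j+1})$. The level-$j$ clusters are disjoint subsets of $L_{j+1}$, each of size at least $\omega^j$. By (1), the number $X$ of clusters whose chosen member lies in this ball has mean at most $\omega$.

Since $X$ is a sum of independent indicators,

$$\Pr[X\ge2\omega+2\ln n]\le e^{(e-1)\omega-2\omega-2\ln n}\le n^{-2}.$$

A union bound over $v$ shows that each level has a choice with fewer than $2\omega+2\ln n$ targets in every ball of radius $s$. Finally, $|B(v,s)\cap L_1|\le\omega$ by (1). Summing over the levels proves property 2. ∎

### B.2 Latency and load

**Proof of Theorem 2.** Because $D$ is an integer,

$$3s-\lfloor s/2^{k-1}\rfloor=\lceil(3-2^{1-k})s\rceil\le D .$$

So every client is within $R=D-s$ of a target. The sets $B(z,s)\cap B(i,R)$ are nonempty because $\operatorname{dist}(i,z)\le R+s$.

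Each light message enters each target's table exactly once. Every other message enters exactly one hub table. Hence all clients output $A$.

The hub tables arrive by round $R+D$, and the light table by round $R+s+R=D+R$. This equals $2D-s=\lceil\gamma_kD\rceil$.

It remains to bound the traffic on a directed edge leaving a vertex $u$.

- There are at most $n/K$ hubs, each sending at most two tables over the edge. They contribute at most $2qn/K=2\sqrt{nq}$ scalars.
- The flood sends only light messages originating in $B(u,R)$, each at most once. It contributes at most $K=\sqrt{nq}$.
- The target convergecasts send at most one table for each target in $B(u,s)$. Lemma 1 bounds the number of these targets.
- The final spreading sends at most one table.

Adding these contributions gives the stated bound. ∎

## Appendix C: The Geometric-Mean Lower Bound

### C.1 An invertible matrix covered by simple submatrices

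The matrix below is a variant of the disjointness matrix used by Razborov [13].

**Lemma 4.** *Let $h\ge1$ and $N=2^{h^2}$. There are an invertible real $N\times N$ matrix $M$ and a family of $m\le\bar m(h):=(3h^24^h)^8$ submatrices $P_\xi\times Q_\xi$ such that*

1. *any at most four rows and at most two columns lie in a common submatrix;*
2. *each submatrix has at most four distinct rows;*
3. *$|P_\xi|\ge2$ and $Q_\xi\ne\emptyset$ for every $\xi$.*

*Proof.* Index rows and columns by $[2^h]^h$. Let $M(i,i')=1$ if $i$ and $i'$ differ in every position, and $0$ otherwise. This is the $h$-th Kronecker power of the invertible matrix $\mathbf1\mathbf1^\top-I$ of order $2^h$.

We first cover $M$ by rectangles on which it is constant. The zero entries are covered by the $h2^h$ rectangles that fix the same symbol at one position of both indices.

For the one entries, choose independent uniform subsets $F_1,\dots,F_h\subseteq[2^h]$. The rectangle

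$$\{i:i_\nu\in F_\nu\ \forall\nu\}\times\{i':i'_\nu\notin F_\nu\ \forall\nu\}$$

contains only ones, and contains any given one entry with probability $4^{-h}$. After $2h^24^h$ independent draws, the expected number of uncovered ones is at most $4^{h^2}e^{-2h^2}<1$. Thus at most $3h^24^h$ constant rectangles cover $M$.

Let $\xi$ range over the $4\times2$ arrays $(S_{\sigma\tau}\times S'_{\sigma\tau})$ of these rectangles, and define

$$P_\xi=\bigcup_{\sigma=1}^4\bigcap_{\tau=1}^2S_{\sigma\tau},\qquad Q_\xi=\bigcup_{\tau=1}^2\bigcap_{\sigma=1}^4S'_{\sigma\tau}.$$

For property 1, choose the $(\sigma,\tau)$ rectangle to cover the $\sigma$-th given row and the $\tau$-th given column. For property 2, all rows in $\bigcap_\tau S_{\sigma\tau}$ agree on $Q_\xi$. Finally, discard the submatrices that violate property 3. Property 1 survives, since the given sets can first be enlarged to contain two distinct rows and a column. ∎

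### C.2 The network

Put $\mu=\lceil2q\ln n\rceil$. Let $h\ge1$ be the largest integer with $7\cdot4^{h^2}\ell^2\bar m(h)\mu\le n$, which exists if $C$ is large enough. Apply Lemma 4, and identify the row and column indices with $[N]$. We have $h\le\sqrt{\log_2n}$, and maximality of $h$ gives

$$m\le2^{O(\sqrt{\log n})},\qquad n\le N^2\ell^2q\,2^{O(\sqrt{\log n})}.\tag{2}$$

For each $i\in[N]$, build a *region* $\mathcal R_i$ as follows.

- For each $\xi$ with $i\in P_\xi$, create a *gate* $w_{i,\xi}\in\mathcal R_i$. Connect it by a single edge, a *bridge*, to a *port* $v_{i,\xi}$ outside the region.
- For each $i'\in[N]$, create a *base* $u_{i,i'}$. Join it to every gate $w_{i,\xi}$ with $i'\in Q_\xi$.
- Join each base $u_{i,i'}$ to $\mu$ new vertices, the *terminals of type $(i,i')$*.

For each unordered pair $i\ne j$, build a *connector* as follows.

- For each $\xi$ with $i,j\in P_\xi$, connect $v_{i,\xi}$ to $v_{j,\xi}$ by a path of length $2\ell$, called a *rail*.
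- Create two *apexes* $y_{i,j}$ and $y_{j,i}$. On each of these rails, join every vertex from $v_{i,\xi}$ to the midpoint, inclusive, to $y_{i,j}$. Join every vertex from the midpoint to $v_{j,\xi}$, inclusive, to $y_{j,i}$.

There are at most $N^2\ell^2(5m+\mu)$ edges. The graph is connected, as shown next, so it has at most $n$ vertices. Attach leaves to one apex to reach exactly $n$.

Every vertex is within $\ell$ of a base or an apex. Call $i$ the *home* of $u_{i,i'}$, of $y_{i,j}$ and of $v_{i,\xi}$. Given two vertices that are bases or apexes, property 1 supplies one $\xi$ such that each is within $\ell+1$ of the $\xi$-port of its home. Those two ports coincide or are connected by a rail. Hence $D\le6\ell+2$.

**Lemma 5 (Distances between ports).** *For $i\ne j$,*

$$\operatorname{dist}(v_{i,\xi},v_{j,\eta})\ge2\ell\big(1+\mathbf 1[j\notin P_\xi]+\mathbf 1[i\notin P_\eta]\big).$$

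*Proof.* Cut a shortest path at every port that it visits. Each segment runs through one region or one connector, and is of one of three kinds.

- A *switch* connects two ports with the same home. It passes through a base or an apex, so its length is at least $2\ell$.
- A *slide* connects different homes and avoids the apexes. It is a rail, so it has length $2\ell$ and both ends have the same label.
- A *jump* connects different homes through an apex. Within the connector, an apex is at distance at least $\ell$ from ports of its own home. It is at distance at least $2\ell$ from ports of the other home: after reaching a rail, a path must still cover half a rail or another joining path. So a jump has length at least $3\ell$.

In a slide or a jump, both homes belong to the set $P$ of each end.

Every segment has length at least $2\ell$, and a path with one segment has $j\in P_\xi$ and $i\in P_\eta$. It remains to treat a path with exactly two segments when both memberships fail. Let $v_{g,\zeta}$ be its middle port.

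If the first segment is a switch, then $g=i$, and the second segment gives $i\in P_\eta$. If the first is a slide, then $\zeta=\xi$. In that case $j\in P_\xi$, because either $g=j$ or the second segment connects the homes $g$ and $j$. Both cases are excluded, so the first segment is a jump. By symmetry so is the second, and the length is at least $6\ell$. ∎

Inside $\mathcal R_i$, a terminal of type $(i,i')$ is at distance at least $2\ell$ from any gate $w_{i,\xi}$. If $i'\notin Q_\xi$, the path must visit a second base, so this distance is at least $4\ell$.

Together with Lemma 5, this shows that terminals in different regions are at distance at least $6\ell+2$. Thus $D=6\ell+2$, and the deadline means $T\le10\ell+1$.

### C.3 The two-sided rank argument

**Proof of Theorem 3.** The probability that some index is missing among the terminals of some type is at most $N^2q\,e^{-\mu/q}\le1/n$. Assume that none is missing. For each type $(i,i')$, choose a terminal $a_{i,i',c}$ with index $c$ for every $c\in[q]$, and choose any one terminal $b_{i,i'}$. Consider an exact linear protocol with load $\beta$.

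*Step 1: first exit and last entry.* The coefficient of an input in an output is a sum over chains of transmitted scalars, each chain weighted by the product of its coefficients.

Fix $i\ne j$. Split each chain from $a_{i,i',c}$ to entry $c'$ of the output of $b_{j,j'}$ at two places: the first scalar $e$ that leaves $\mathcal R_i$, and the last scalar $f$ that enters $\mathcal R_j$. Exactness gives

$$\mathbf 1[c=c']=\sum_{e,f}\varphi_e(i',c)\,\lambda_{e,f}\,\psi_f(j',c').\tag{3}$$

Here $\varphi_e$ sums the chains from the input to $e$ inside $\mathcal R_i$, and $\lambda_{e,f}$ sums all chains from $e$ to $f$. Likewise, $\psi_f$ sums the chains from $f$ to the output inside $\mathcal R_j$. We view $\varphi_e$ and $\psi_f$ as vectors in $\mathbb R^{[N]\times[q]}$. They depend only on $e$ and on $f$, respectively.

*Step 2: timing.* Suppose that $e$ crosses the bridge at $v_{i,\xi}$ in round $t_e$, and that $f$ crosses the bridge at $v_{j,\eta}$ in round $t_f$.

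Call $e$ *early* if $t_e-1<4\ell$. Then $\varphi_e$ is supported on $Q_\xi\times[q]$. Call $f$ *late* if $T-t_f<4\ell$. Then $\psi_f$ is supported on $Q_\eta\times[q]$.

If the $(e,f)$ term of (3) is not identically zero, then

$$\begin{aligned}
t_e-1&\ge2\ell\big(1+\mathbf 1[e\text{ not early}]\big),\\
t_f-t_e-1&\ge2\ell\big(1+\mathbf 1[j\notin P_\xi]+\mathbf 1[i\notin P_\eta]\big),\\
T-t_f&\ge2\ell\big(1+\mathbf 1[f\text{ not late}]\big).
\end{aligned}$$

The left sides add up to $T-2<10\ell$, so at most one of the four indicators equals one. Every nonzero term therefore satisfies

$$(e\text{ is early and }j\in P_\xi)\quad\text{or}\quad(f\text{ is late and }i\in P_\eta).\tag{4}$$

*Step 3: two small subspaces.* Let $\Delta_j$ be the diagonal matrix that multiplies coordinate $(i',c)$ by $M(j,i')$. Define

$$\begin{aligned}
\mathcal U_i&=\operatorname{span}\{\Delta_g\varphi_e:\ e\text{ is early and leaves }\mathcal R_i\text{ at }v_{i,\xi},\ g\in P_\xi\},\\
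\mathcal V_j&=\operatorname{span}\{\Delta_g\psi_f:\ f\text{ is late and enters }\mathcal R_j\text{ at }v_{j,\eta},\ g\in P_\eta\}.
\end{aligned}$$

By Step 2 and property 2 of Lemma 4, each scalar contributes at most four distinct vectors. A region has at most $m$ bridges, so

$$\dim\mathcal U_i\le4m\beta,\qquad\dim\mathcal V_j\le4m\beta .\tag{5}$$

*Step 4: each pair costs $q$ dimensions.* Let $X_j$ be the $Nq\times q$ matrix with entry $M(j,i')\mathbf 1[c=c']$ in row $(i',c)$ and column $c'$. Let $\mathcal W_j$ be its column space. Since $M$ is invertible, each $\mathcal W_j$ has dimension $q$, and these spaces form a direct sum.

Regard (3) as a matrix identity. Multiply it by $\Delta_j$ on the left and by $\Delta_i$ on the right:

$$X_jX_i^\top=\sum_{e,f}\lambda_{e,f}\,(\Delta_j\varphi_e)(\Delta_i\psi_f)^\top .$$

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\mathcal U_i^\perp$ and $\mathcal V_j^\perp$. By (4), every nonzero term has its left factor in $\mathcal U_i$ or its right factor in $\mathcal V_j$. Hence $(\Pi X_j)(\Pi'X_i)^\top=0$.

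Sylvester's inequality gives $\operatorname{rank}(\Pi X_j)+\operatorname{rank}(\Pi'X_i)\le q$. By rank–nullity,

$$\dim(\mathcal U_i\cap\mathcal W_j)+\dim(\mathcal V_j\cap\mathcal W_i)\ge q .\tag{6}$$

*Step 5: summing over pairs.* Because the $\mathcal W_j$ form a direct sum, $\sum_j\dim(\mathcal U_i\cap\mathcal W_j)\le\dim\mathcal U_i$. The same bound holds for each $\mathcal V_j$. Summing (6) over all ordered pairs $i\ne j$ and using (5) yields

$$N(N-1)q\le8Nm\beta .$$

Thus $\beta\ge Nq/(16m)$. By (2), this is at least $\sqrt{nq}/(\ell\,2^{C\sqrt{\ln n}})$ for a sufficiently large absolute constant $C$. ∎
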